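# Estimating ratios of normalizing constants at rate 1/N with coupled replicas: the SARIS-REP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal ratio importance sampling and its stochastic approximation version, SARIS, estimate a log ratio of normalizing constants with asymptotic standard error $\sigma/\sqrt N$. Here $N$ is the number of points drawn exactly from unnormalized proposals, and $\sigma$ is the $L^1$ distance between the two densities. We ask what becomes possible when one draw may consist of several dependent points, all of which are counted. With at most $m$ points per draw, we prove that the number of points needed for accuracy $\varepsilon$ with probability $1-\delta$ is asymptotically $m\log(1/\delta)/\log\cosh(m\varepsilon/\sigma)$. A replicated SARIS recursion attains this number without knowing $\sigma$, and no adaptive scheme does better, even locally. With unrestricted $m$, the optimal error is $\sigma\log(1/\delta)/N$. Adaptation is essential: with $k$ rounds, the minimax root mean square error has order $N^{-1+2^{-k}}$. The gain requires a joint sampler, since simulating one replicated draw from one-point draws costs exactly $m^2$ of them at the true ratio.

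## 1 Introduction

Bayes factors, likelihood ratios of latent variable models and free energy differences all require the ratio of two intractable integrals. Methods for this task are usually compared under a common convention. Exact draws from an unnormalized proposal are available, and the cost is the number of points at which the integrands are evaluated.

Under this convention, optimal ratio importance sampling (Torrie and Valleau 1977; Chen and Shao 1997) improves on optimal bridge sampling (Bennett 1976; Meng and Wong 1996). Its proposal depends on the unknown ratio. Guédon, Baey and Kuhn (2024) overcome this with SARIS, which updates the proposal together with the estimate. They emphasize that its variance stays bounded however small the overlap between the densities.

This boundedness suggests a question. Taking $m$ copies of the problem multiplies the log ratio by $m$ and destroys the overlap. If a loss of overlap is harmless, replication should increase the precision. How far can this go?

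We answer the question for all adaptive schemes with joint proposals. We determine the optimal error exponent, with its constant, for every limit on the size of a draw (Proposition 3). We also determine the optimal rate for every number of rounds of adaptation (Proposition 5). The rate $N^{-1/2}$ turns out to be a feature of draws of bounded size and of nonadaptive sampling. When both restrictions are lifted, it becomes $N^{-1}$.

Section 2 sets up the problem and reviews earlier work. Section 3 introduces the algorithm and states its optimality. Section 4 treats samplers with restricted access, and Section 5 concludes. All proofs are in Appendix A.

## 2 Ratios of normalizing constants and joint proposals

### 2.1 Statistical setting and objective

Let $\mu$ be a sigma-finite measure on $\mathcal Z$ and let $f_0,f_1$ be measurable functions. Write $c_i=\int f_i\,d\mu$ and $p_i=f_i/c_i$.

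**Assumption 1.** The functions $f_0,f_1$ are positive and integrable, and $\sigma=\int|p_0-p_1|\,d\mu>0$.

A *problem* is a triple $(f_0,f_1,\mu)$ satisfying Assumption 1. The target is $\rho^*=\log(c_0/c_1)$. Note that $\sigma\le2$.

A *scheme* proceeds in steps. At step $i$ it chooses a size $m_i$ and a function $\phi_i\ge0$ on $\mathcal Z^{m_i}$, measurably in the earlier draws and in external randomness. It receives a draw with density proportional to $\phi_i$ with respect to $\mu^{\otimes m_i}$, the integral of $\phi_i$ being assumed positive and finite. It finally returns an estimate $\hat\rho$. The scheme has *budget* $N$ if always $\sum_i m_i\le N$, and *width* $m$ if always $m_i\le m$. We allow $m=\infty$.

Following Kong et al. (2003), a scheme may use $f_0$ and $f_1$ freely but learns about $\mu$ only through its draws. Some such rule is needed to exclude direct calculation of the integrals. Bridge sampling, ratio importance sampling and SARIS are schemes of width one.

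Our lower bounds hold near every given problem. Let $D=\{p_0>p_1\}$ and $\theta_i=\int_Dp_i\,d\mu$, so that $\theta_0-\theta_1=\sigma/2$. Put $d\mu_t=e^{t\mathbf 1_D}d\mu$. The log ratio of the problem $(f_0,f_1,\mu_t)$ is

$$\rho(t)=\rho^*+\log\frac{1+(e^t-1)\theta_0}{1+(e^t-1)\theta_1}.$$

Differentiation gives

$$\rho'(0)=\sigma/2,\qquad e^{-|t|}\sigma/2\le\rho'(t)\le1. \tag{1}$$

We write $\mathrm P_t$ and $\mathrm E_t$ for a scheme run under $\mu_t$.

### 2.2 State of the art

**Ratio importance sampling and SARIS.** On the logarithmic scale, the optimal asymptotic variance of Chen and Shao (1997) is $\sigma^2$. Guédon et al. (2024) attain it by drawing from $|f_0-rf_1|$ at the current estimate $r$ and moving $r$ according to the sign of $f_0-rf_1$. For the pair $f_0^{\otimes m},f_1^{\otimes m}$, the same formula gives a variance for $\rho^*$ of at most $4/m^2$ per draw, or $4/m$ per point. This observation is our starting point. It concerns fixed $m$ only, and it loses the factor $\sigma$.

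**Grouping in Monte Carlo.** Branchini and Elvira (2024) couple two points in a self-normalized estimator. Merhav (2026) applies joint weights to groups of independent draws. Both improve the constant at the rate $N^{-1/2}$.

**Counting and thermometry.** Taking powers to sharpen an approximate count is a classical device (Stockmeyer 1985), and Cade (2018) studies approximate counting with postselected queries. The closest work is in equilibrium thermometry, where the Fisher information of $m$ interacting probes can be of order $m^2$ (Correa et al. 2015). For that one-parameter model, Mehboudi et al. (2022) prove a corresponding van Trees bound and show that nonadaptive protocols are confined to the rate $N^{-1/2}$. Their simulations show an adaptive protocol meeting the bound with a fixed group size and many rounds.

Thus the possibility of a quadratic gain is known. To our knowledge, the sharp exponent, its attainment for an arbitrary unknown problem, and the rates for $k\ge2$ rounds are new.

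## 3 Stochastic approximation with coupled replicas

### 3.1 Description of the SARIS-REP algorithm

For $s\in\mathbb R$, let $a_s=(f_0-e^sf_1)_+$ and $b_s=(e^sf_1-f_0)_+$, with integrals $A(s)$ and $B(s)$. Define the *replicated proposal*

$$\pi_s^{(m)}(z_1,\dots,z_m)\ \propto\ \prod_{j=1}^m a_s(z_j)+\prod_{j=1}^m b_s(z_j). \tag{2}$$

It consists of $m$ draws from the optimal SARIS proposal, conditioned on $f_0-e^sf_1$ having the same sign at all of them. This all-or-none coupling is the one in the model of Monod, Wyman and Changeux (1965). The common sign $S$ satisfies

$$\mathrm P(S=1)=\frac{A(s)^m}{A(s)^m+B(s)^m},\qquad \mathrm E\,S=\tanh\frac{m\lambda(s)}2,\qquad \lambda(s)=\log\frac{A(s)}{B(s)}. \tag{3}$$

Infinite values of $\lambda$ are allowed.

**Lemma 1.** *We have $\lambda(\rho^*)=0$. For $s\ne\rho^*$, $\lambda(s)$ has the sign of $\rho^*-s$, and*

$$|\lambda(s)|\ge\frac{2|s-\rho^*|}{\min\{2,\ \sigma+2|s-\rho^*|\}}\ge|s-\rho^*|.$$

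> **Algorithm 1 (SARIS-REP)**
>
> Input: a closed interval $J$, a point $s_1\in J$, integers $m,n$, step sizes $(\gamma_i)$.
>
> For $i=1,\dots,n$:
> 1. Draw from $\pi^{(m)}_{s_i}$ and record the common sign $S_i$.
> 2. Let $s_{i+1}$ be the projection of $s_i+\gamma_iS_i$ onto $J$.
>
> Return $\bar s_n=n^{-1}\sum_{i=1}^n s_i$.

For $m=1$, this is the averaged optimal SARIS-EXT recursion of Guédon et al. on the logarithmic scale, with a projection.

### 3.2 Theoretical properties of the SARIS-REP algorithm

Since $m$ will grow with the budget, we need a finite-sample bound.

**Proposition 2.** *Suppose that $J$ has length $W$ and contains $\rho^*$. Let $0<\eta<1$ and*

$$\gamma_i=\Big(\frac1{mW^2}+\frac{\eta m\,i}{2+mW}\Big)^{-1}.$$

*For every $\varepsilon>0$ and every $\tau$ with $\min\{2,\sigma+2W\}\le\tau\le2$,*

$$\mathrm P(|\bar s_n-\rho^*|>\varepsilon)\le\exp\Big\{-(1-\eta)\,n\log\cosh\frac{m\varepsilon}\tau+Q\Big\},$$

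*where $Q=\dfrac{2+mW}{2\eta\tau}\big\{1+\log(1+nm^2W^2)\big\}$.*

A heating phase, described in Appendix A.3, shortens $J$ until $Q$ is negligible. To state the outcome, define for $y\ge0$

$$I_m(y)=\frac1m\log\cosh(my),\qquad I_\infty(y)=y.$$

**Assumption 2.** The accuracies $\varepsilon_N>0$ and widths $m_N\in\{1,2,\dots,\infty\}$ satisfy $\varepsilon_N\to0$ and $NI_{m_N}(\varepsilon_N)\to\infty$.

For a given problem, the local risk of a scheme is

$$\mathcal R_N=\sup_{|t|\le7\varepsilon_N/\sigma}\mathrm P_t\big(|\hat\rho-\rho(t)|>\varepsilon_N\big).$$

Our first main result is the following.

**Proposition 3.** *Under Assumption 2, put $x_N=NI_{m_N}(\varepsilon_N/\sigma)$ and consider schemes of budget $N$ and width $m_N$.*

*(i) SARIS-REP with a heating phase, tuned without knowledge of $\sigma$ or $\rho^*$, satisfies $\mathcal R_N\le e^{-(1-o(1))x_N}$ for every problem.*

*(ii) For every problem, every sequence of schemes satisfies $\mathcal R_N\ge e^{-(1+o(1))x_N}$.*

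In other words, as $\varepsilon,\delta\to0$, the budget needed for accuracy $\varepsilon$ with probability $1-\delta$ is

$$N\sim\frac{m\log(1/\delta)}{\log\cosh(m\varepsilon/\sigma)}. \tag{4}$$

The optimal error at this confidence is therefore

$$\sigma\sqrt{\frac{2\log(1/\delta)}{mN}}\quad\text{if } m\varepsilon\to0,\qquad\qquad \frac{\sigma\log(1/\delta)}N\quad\text{if } m\varepsilon\to\infty.$$

The first expression is that of a Gaussian error with variance $\sigma^2/(mN)$. Pairs of points already halve the budget of optimal ratio importance sampling. The same constant $\sigma$ governs both regimes.

**Example.** For the pair $\mathcal N(0,1)$, $\mathcal N(5,1)$ used by Guédon et al., $\sigma\approx1.975$. At $\varepsilon=0.01$, the coefficient of $\log(1/\delta)$ in (4) is about $78\,000$ for $m=1$, $813$ for $m=100$ and $198$ for $m=\infty$. These are first-order values.

At a fixed accuracy, the worst-case exponent can also be computed.

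**Proposition 4.** *Fix $\varepsilon>0$, $R\ge3\varepsilon$ and $m\le\infty$. Then*

$$\lim_{N\to\infty}-\frac1N\log\ \inf\ \sup\ \mathrm P(|\hat\rho-\rho^*|>\varepsilon)=I_m(\varepsilon/2),$$

*where the infimum is over schemes of budget $N$ and width $m$, and the supremum is over problems with $|\rho^*|\le R$.*

## 4 Methods with restricted access to the sampler

### 4.1 Estimation with few rounds of adaptation

A scheme has *$k$ rounds* if its draws form at most $k$ batches, and the proposals of each batch are fixed before any of its draws is seen. Bridge sampling has one round, and the two-stage method of Chen and Shao (1997) has two. In our second main result the width is unrestricted.

**Proposition 5.** *There is an absolute constant $C$ such that the following holds for all $N,k\ge1$.*

*(i) Some scheme with budget $N$ and $k$ rounds, using only the proposals (2), satisfies*

$$\{\mathrm E(\hat\rho-\rho^*)^2\}^{1/2}\le C\,N^{-1+2^{-k}}$$

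*for every problem with $|\rho^*|\le1$.*

*(ii) For every problem, every scheme with budget $N$ and $k$ rounds satisfies*

$$\sup_{|t|\le1}\{\mathrm E_t(\hat\rho-\rho(t))^2\}^{1/2}\ge\frac\sigma{22}\,N^{-1+2^{-k}}.$$

If $\rho^*=0$, the problems in (ii) belong to the class in (i), by (1). The minimax rates are therefore $N^{-1/2},N^{-3/4},N^{-7/8},\dots$ for one, two, three and more rounds. Since the constants do not depend on $k$, the rate $1/N$ takes exactly $\log_2\log N+O(1)$ rounds.

**Remark 1.** For $k=1$, part (ii) is the analogue of the nonadaptive bound of Mehboudi et al. (2022), and our proof iterates a van Trees argument of that kind. Exponents involving $2^{-k}$ also occur in batched bandits (Perchet et al. 2016). In quantum phase estimation, by contrast, the rate $1/N$ needs no adaptation (Higgins et al. 2009).

### 4.2 Simulating joint draws from one-point draws

Consider procedures of width one that stop after a random number $\nu$ of draws and output a point of $\mathcal Z^m$. Such a procedure *simulates* $\phi$ if, for all $t$ near zero, it stops $\mathrm P_t$-almost surely and its output has law proportional to $\phi\,\mu_t^{\otimes m}$.

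**Proposition 6.** *For every $s$, the proposal (2) can be simulated with $\mathrm E_0\nu\le m^2$. For $s=\rho^*$, every simulation has $\mathrm E_0\nu\ge m^2$. Every simulation of $|f_0^{\otimes m}-e^{m\rho^*}f_1^{\otimes m}|$ has $\mathrm E_0\nu\ge m^2\sigma^2/4$.*

The price $m^2$ cancels the gain per draw exactly. The last claim shows that the optimal SARIS proposal itself carries a quadratic price on a model with $m$ identical independent units.

**Remark 2.** A single-site Gibbs sampler on $\mathcal Z^m$ is a scheme of width one, so Proposition 3(ii) with $m_N=1$ applies to it. On the other hand, suppose that a joint draw of size $m$ is available at cost $m^\alpha$, with $1\le\alpha<2$. Since $\sum m_i^\alpha\le N^\alpha$, Proposition 5 then gives root mean square error $\varepsilon$ at cost $O(\varepsilon^{-\alpha})$.

## 5 Conclusion

Once draws may be joint, the optimal variance of ratio importance sampling is no longer the limit under exact sampling. The limit is given by (4), and the SARIS sign recursion reaches it when run on coupled replicas. The rate $1/N$ needs both large draws and about $\log_2\log N$ rounds of adaptation.

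These results count sampled points, and we claim no reduction in running time for generic Markov chain samplers. Proposition 6 identifies $m^2$ as the cost that a joint sampler has to beat. Two questions remain open: the best constant for the mean square error at rate $1/N$, and the analogue of (4) for several ratios at once.

## Appendix A Proofs

The function $\log\cosh$ is convex and vanishes at zero, so $I_m(y)$ is nondecreasing in $m$. For $y\ge0$ and $c\ge1$ we also have

$$cI_m(y)\le I_m(cy)\le c^2I_m(y),\qquad y-\frac{\log2}m\le I_m(y)\le y,\qquad \log\cosh y\ge\frac{y^2}{2(1+y)}. \tag{5}$$

These follow from convexity, $\tanh(cy)\le c\tanh y$, $e^y/2\le\cosh y\le e^y$ and $\tanh y\ge y/(1+y)$.

### A.1 Proof of Lemma 1

We have $f_0-e^sf_1=c_0(p_0-e^{s-\rho^*}p_1)$, so $A(\rho^*)=B(\rho^*)=c_0\sigma/2$. Let $y=|s-\rho^*|>0$.

- If $s>\rho^*$, then $B-A=c_0(e^y-1)$ and $A\le c_0\sigma/2$.
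- If $s<\rho^*$, then $A-B=c_0(1-e^{-y})$ and $B\le c_0e^{-y}\sigma/2$.

In both cases $\lambda(s)$ has the stated sign, and

$$|\lambda(s)|\ge\log\Big(1+\frac{2(e^y-1)}\sigma\Big)=\int_0^y\frac{du}{1-(1-\sigma/2)e^{-u}}.$$

The denominator of the integrand is at most $\min\{1,\sigma/2+y\}$. $\square$

### A.2 Proof of Proposition 2

We combine an exponential supermartingale with the logarithmic regret computation of Hazan et al. (2007), in the spirit of Rakhlin and Sridharan (2017).

Suppose that $\xi$ has the sign of $\rho^*-s$ and that $|\xi|\le m|\lambda(s)|/2$. By (3),

$$\mathrm E\,e^{-\xi S}=\cosh\xi-\sinh\xi\,\tanh\frac{m\lambda(s)}2\le\cosh\xi-\sinh\xi\tanh\xi=\frac1{\cosh\xi}. \tag{6}$$

Put $e_i=\rho^*-s_i$ and $v=m/\tau$. Since $|e_i|\le W$, Lemma 1 allows $\xi=ve_i$ in (6), conditionally on the past. Hence

$$M=\prod_{i=1}^n\exp(-ve_iS_i)\cosh(ve_i)$$

has expectation at most one.

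We now bound $M$ from below along every path. Write $1/\gamma_i=\beta_0+\beta i$, with $\beta_0=1/(mW^2)$ and $\beta=\eta m/(2+mW)$. Projection does not increase the distance to $\rho^*$, so $e_{i+1}^2\le e_i^2-2\gamma_ie_iS_i+\gamma_i^2$. Dividing by $2\gamma_i$ and summing by parts gives

$$\sum_{i=1}^ne_iS_i\le\frac\beta2\sum_{i=1}^ne_i^2+\frac{\beta_0W^2}2+\frac1{2\beta}\log\Big(1+\frac{\beta n}{\beta_0}\Big)\le\frac\beta2\sum_{i=1}^ne_i^2+\frac Qv.$$

As $v\ge m/2$, we have $\beta\le\eta v/(1+vW)$. The last inequality in (5) then gives $v\beta e_i^2/2\le\eta\log\cosh(ve_i)$. By Jensen's inequality,

$$\log M\ge(1-\eta)\sum_{i=1}^n\log\cosh(ve_i)-Q\ge(1-\eta)\,n\log\cosh\big(v(\rho^*-\bar s_n)\big)-Q.$$

Markov's inequality applied to $M$ completes the proof. $\square$

### A.3 Proof of Proposition 3(i)

Fix $0<\eta<1/4$ and write $\varepsilon=\varepsilon_N$. We first treat the class of problems with $|\rho^*|\le1/\eta$ and $\sigma\ge\eta$. All limits below are uniform on this class. By (5) and Assumption 2, $x_N\to\infty$ and $N\varepsilon\to\infty$.

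*Choice of the size.* Let $m=\min\{m_N,\lceil2/(\eta\varepsilon)\rceil\}$ and $x=NI_m(\varepsilon/\sigma)$. By (5) and $\sigma\le2$, we have $x\ge(1-\eta)x_N$. For large $N$ we have $m\varepsilon\le3/\eta$, and so $m=o(N)$.

*Heating phase.* Set

$$K=320/\eta^2,\qquad W_j=K\varepsilon(4/3)^j,\qquad N_j=\lceil\eta N(0.9)^j/20\rceil.$$

Let $L$ be the least integer with $W_L\ge2/\eta$, so that $L=O(\log N)$. Start from the closed interval of length $W_L$ centred at zero. For $j=L,\dots,1$, do the following.

1. Take $\lfloor N_j/\ell_j\rfloor$ replicated draws of size $\ell_j=\min\{m,N_j\}$ at the midpoint of the current interval.
2. Keep the upper three quarters of the interval if the sum of the signs is nonnegative, and the lower three quarters otherwise.

The final interval has length $K\varepsilon$. The cost is at most $9\eta N/20+L$, which is at most $\eta N/2$ for large $N$.

Stage $j$ can discard $\rho^*$ only if it lies at distance at least $W_j/4$ from the midpoint and the vote is wrong. The stage uses at least $N_j/2$ points. By Lemma 1, (6) with $|\xi|=\ell_jW_j/8$, and Markov's inequality, this has probability at most

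$$\exp\{-\tfrac12N_jI_{\ell_j}(W_j/8)\}\le2\exp\{-\tfrac12N_jI_m(W_j/8)\}.$$

Here we used $I_{\ell_j}\ge I_m-(\log2)/N_j$, which holds for either value of $\ell_j$. By (5) and $\sigma\ge\eta$,

$$\tfrac12N_jI_m(W_j/8)\ge\frac{\eta(0.9)^j}{40}\cdot\frac{K\eta(4/3)^j}8\,x=(1.2)^jx.$$

So the heating phase loses $\rho^*$ with probability at most $2\sum_{j\ge1}e^{-(1.2)^jx}$, which is at most $e^{-x}$ for large $N$.

*Main phase.* Run Algorithm 1 on the final interval, with the step sizes of Proposition 2 and $n=\lfloor(1-\eta/2)N/m\rfloor$. For large $N$ the budget is respected and $nm\ge(1-\eta)N$.

Apply Proposition 2 with $W=K\varepsilon$ and $\tau=\min\{2,\sigma+2W\}$. Then $\tau/\sigma\to1$ and $mW$ is bounded. By (5), $x\ge Nm\varepsilon^2/(8+4m\varepsilon)$, so $nm^2W^2=O(x)$ and $Q=O(\log x)$. The total error probability is therefore at most

$$e^{-x}+\exp\{-(1-\eta)^2(\sigma/\tau)^2x+O(\log x)\}.$$

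This is at most $e^{-(1-4\eta)x_N}$ on the whole class, for all $N$ beyond some $N(\eta)$.

*Removal of $\eta$.* Let $\eta_N\to0$ so slowly that $N\ge N(\eta_N)$ for large $N$, and use the scheme built for $\eta_N$. For a given problem, all the perturbations with $|t|\le7\varepsilon_N/\sigma$ eventually lie in the corresponding class. Their $L^1$ distances tend to $\sigma$ uniformly, so by (5) their exponents are $(1+o(1))x_N$. $\square$

### A.4 Proof of Proposition 3(ii)

Let $X_i\in[0,m_i]$ be the number of points of draw $i$ that lie in $D$, and let $\psi_i(t)=\log\mathrm E_0(e^{tX_i}\mid\text{past})$. The likelihood ratio of the whole record is

$$\mathcal L(t)=\frac{d\mathrm P_t}{d\mathrm P_0}=\exp\sum_i\{tX_i-\psi_i(t)\}. \tag{7}$$

**Lemma 7.** *For a scheme of budget $N$ and width $m$, and for $a<0<b$, every record satisfies*

$$\max\{\mathcal L(a),\mathcal L(b)\}\ge\exp\{-NI_m((b-a)/4)\}.$$

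*Proof.* Put $w=b-a$ and $\alpha=-a/w$, so that $\alpha b+(1-\alpha)a=0$. Then

$$\mathcal L(b)^\alpha\mathcal L(a)^{1-\alpha}=\exp\Big(-\sum_i\{\alpha\psi_i(b)+(1-\alpha)\psi_i(a)\}\Big).$$

It suffices to bound the $i$th term of the sum by $\log\cosh(m_iw/4)$, because this is at most $m_iI_m(w/4)$.

Write $\ell=m_i$ and $p=\mathrm E_0(X_i\mid\text{past})/\ell$. Convexity of the exponential gives $\psi_i(t)\le\chi(t):=\log(1-p+pe^{\ell t})$. By Taylor's formula at zero,

$$\alpha\chi(b)+(1-\alpha)\chi(a)=\int_a^bH(t)\chi''(t)\,dt,$$

where $H(t)=\min\{\alpha(b-t),(1-\alpha)(t-a)\}$. The function $H$ is a tent of height $\alpha(1-\alpha)w\le w/4$. So for $0<y<w/4$, the set $\{H>y\}$ is an interval of length at most $w-4y$.

The derivative $\chi'$ is constant or has the form $\frac\ell2\{1+\tanh(\ell(t-t_0)/2)\}$. Its increase over an interval of length $u$ is thus at most $\ell\tanh(\ell u/4)$. Integrating over the level sets of $H$ gives

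$$\int_a^bH\chi''\le\int_0^{w/4}\ell\tanh\frac{\ell(w-4y)}4\,dy=\log\cosh\frac{\ell w}4.\qquad\square$$

Fix an integer $q\ge1$. For $|j|\le2q+1$, define $t_j$ by $\rho(t_j)=\rho^*+j\varepsilon/q$. By (1), these exist for small $\varepsilon$ and increase with $j$. Put

$$w=\max\{t_j-t_i:\ j-i\le2q+2\},\qquad F_j=\{|\hat\rho-\rho(t_j)|>\varepsilon\}.$$

We claim that every record satisfies

$$\sum_j\mathcal L(t_j)\mathbf 1_{F_j}\ge e^{-NI_m(w/4)}.$$

On $F_0$ this is clear, since $\mathcal L(0)=1$. Outside $F_0$, take the largest $i$ with $\rho(t_i)<\hat\rho-\varepsilon$ and the smallest $j$ with $\rho(t_j)>\hat\rho+\varepsilon$. Both exist in the grid, and they satisfy $i<0<j$ and $j-i\le2q+2$. The events $F_i$ and $F_j$ both occur, so Lemma 7 proves the claim.

Taking expectations under $\mathrm P_0$ yields

$$\max_j\mathrm P_{t_j}(F_j)\ge\frac{e^{-NI_m(w/4)}}{4q+3}. \tag{8}$$

Now let $\varepsilon=\varepsilon_N$ and $m=m_N$. By (1), $t_j=(1+o(1))\,2j\varepsilon/(q\sigma)$. Hence eventually $|t_j|\le7\varepsilon/\sigma$, and $w/4=(1+1/q+o(1))\,\varepsilon/\sigma$. By (5), (8) and $x_N\to\infty$,

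$$\limsup_N\frac{-\log\mathcal R_N}{x_N}\le(1+1/q)^2.$$

Letting $q\to\infty$ completes the proof. $\square$

### A.5 Proof of Proposition 4

For finite $m$, apply Proposition 2 with $J=[-R,R]$, $\tau=2$ and $n=\lfloor N/m\rfloor$. Then $Q=O(\log N)$ and $\eta$ is arbitrary, so the lower limit is at least $I_m(\varepsilon/2)$. The case $m=\infty$ follows from $I_\infty=\sup_mI_m$.

For the converse, take the counting measure on two points, with $f_0=(1-\kappa,\kappa)$ and $f_1=(\kappa,1-\kappa)$. Then $\rho^*=0$, and $\rho(t)\to t$ locally uniformly as $\kappa\to0$. For small $\kappa$ the grid of Appendix A.4 exists and satisfies $|\rho(t_j)|\le3\varepsilon\le R$. By (8), the upper limit is at most $I_m(w/4)$. As $\kappa\to0$ we have $w\to2\varepsilon(1+1/q)$, and it remains to let $q\to\infty$. $\square$

### A.6 Proof of Proposition 5(i)

We first analyse one round. Write $\|\cdot\|$ for the $L^2$ norm.

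**Lemma 8.** *There is an absolute constant $C_0\ge1$ with the following property. Given $c\in[-1,1]$ and $0<\Delta\le\min\{1,W\}$, one round of cost at most $96W/\Delta^2$ yields an estimate $\hat\rho\in[-1,1]$ such that, whenever $|\rho^*|\le1$,*

$$\|\hat\rho-\rho^*\|\le C_0\Delta\,(1+|c-\rho^*|/W).$$

*Proof.* Let $d(s)=\Delta(1+|s-c|/W)^{2/3}$. Then $d(s)\le\Delta+|s-c|\le W+|s-c|$, which implies

$$d(s)\le d(s')\big(1+|s-s'|/d(s')\big)^{2/3}\quad\text{for all }s,s'. \tag{9}$$

Set $u_0=0$, $d_i=d(c+u_i)$ and $u_{i+1}=u_i+d_i$. For each $i$ with $u_i\le2$, take one replicated draw of size $\lceil1/d_i\rceil$ at each of the two thresholds $c\pm u_i$, with signs $S_i^\pm$. Return the projection onto $[-1,1]$ of

$$\tilde\rho=c+\tfrac12\sum_id_i(S_i^++S_i^-).$$

To the threshold $c\pm u_i$ we attach the cell between $c\pm u_i$ and $c\pm u_{i+1}$. On this cell $d_i\le d\le2d_i$, by (9). Since $d_i\le3$, the draw has size at most $4/d_i$. The cost is thus at most $16\int_{\mathbb R}d(s)^{-2}ds=96W/\Delta^2$.

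Say that the correct sign at a threshold $s$ is $+1$ if $s\le\rho^*$, and $-1$ otherwise. If all signs are correct, $\tilde\rho$ is the outer endpoint of a cell containing $\rho^*$, so its error is at most $d(\rho^*)$. A wrong sign at $s=c\pm u_i$ moves $\tilde\rho$ by $d_i$. By (3) and Lemma 1, it has probability at most $e^{-|s-\rho^*|/d_i}$.

For $s'$ in the cell of $s$, we have $|s'-\rho^*|/d(s')\le1+|s-\rho^*|/d_i$. Minkowski's inequality and then (9) give

$$\|\tilde\rho-\rho^*\|\le d(\rho^*)+\sqrt e\int_{\mathbb R}\exp\Big(-\frac{|s-\rho^*|}{2d(s)}\Big)ds\le C_0\,d(\rho^*),$$

where

$$C_0=1+\sqrt e\int_{\mathbb R}\exp\Big(-\frac{|u|}{2(1+|u|)^{2/3}}\Big)du<\infty.$$

Finally, $d(\rho^*)\le\Delta(1+|c-\rho^*|/W)$, and projection does not increase the error. $\square$

Set $b=768C_0$, and for $0\le j\le k$ let

$$\Delta_j=b\,2^{k-j}N^{-1+2^{-j}}.$$

This sequence decreases and $\Delta_0>1$. If $\Delta_j>1$, put $\hat\rho_j=0$ and draw nothing. Otherwise obtain $\hat\rho_j$ from Lemma 8 with $c=\hat\rho_{j-1}$, $\Delta=\Delta_j$ and $W=2C_0\Delta_{j-1}$.

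We show by induction that $\|\hat\rho_j-\rho^*\|\le2C_0\Delta_j$. This is clear if $\Delta_j>1$. Otherwise Lemma 8, applied conditionally, and Minkowski's inequality give

$$\|\hat\rho_j-\rho^*\|\le C_0\Delta_j\Big(1+\frac{\|\hat\rho_{j-1}-\rho^*\|}{2C_0\Delta_{j-1}}\Big)\le2C_0\Delta_j.$$

Round $j$ costs at most $192C_0\Delta_{j-1}/\Delta_j^2=2^{j-k-1}N$, so the total cost is at most $N$. The estimate $\hat\rho_k$ proves the claim with $C=2C_0b$. $\square$

### A.7 Proof of Proposition 5(ii)

A batch is a single draw from the product of its proposals. We may therefore assume that round $j$ is one draw of size $m_j\ge0$, and use (7).

Let $T$ have density $g_0(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and run the scheme under $\mu_T$. Let $\mathcal F_j$ be generated by the external randomness and the first $j$ rounds. The conditional density $g_j$ of $T$ given $\mathcal F_j$ is smooth and vanishes at $\pm1$. Put $U_j=(\log g_j)'(T)$ and $V_j=\mathrm E\,U_j^2$. Then $V_0=\pi^2$, and (7) gives

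$$U_j=U_{j-1}+X_j-\psi_j'(T).$$

Given $T$ and $\mathcal F_{j-1}$, the increment has mean zero and variance $\psi_j''(T)\le m_j^2/4$. Hence

$$V_j=V_{j-1}+\mathrm E\,\psi_j''(T),\qquad V_j\le\pi^2+N^2/4\le(3.2N)^2.$$

The function $\psi_j'$ is nondecreasing with values in $[0,N]$, so $\int\psi_j''\le N$. Since $\psi_j$ is determined by $\mathcal F_{j-1}$,

$$\mathrm E\{\psi_j''(T)\mid\mathcal F_{j-1}\}\le N\max g_{j-1}\le\frac N2\int|g_{j-1}'|=\frac N2\,\mathrm E\{|U_{j-1}|\mid\mathcal F_{j-1}\}.$$

It follows that

$$V_j\le V_{j-1}+\frac N2\sqrt{V_{j-1}}\le4N\sqrt{V_{j-1}}.$$

As $\sqrt{V_0}\le4$, induction gives $\sqrt{V_j}\le4N^{1-2^{-j}}$.

We finish with the van Trees argument (Gill and Levit 1995). Integration by parts against $g_k$, together with (1), gives

$$\mathrm E\{(\hat\rho-\rho(T))U_k\}=\mathrm E\,\rho'(T)\ge\frac\sigma{2e}.$$

By the Cauchy–Schwarz inequality, $\|\hat\rho-\rho(T)\|\ge\sigma N^{-1+2^{-k}}/(8e)$. The supremum over $t$ is at least this large, and $8e<22$. $\square$

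### A.8 Proof of Proposition 6

Draw from $\pi_s^{(1)}$ until the sum of the signs reaches $\pm m$, and output the first $m$ points carrying the winning sign. By the gambler's ruin formula, $+1$ wins with probability $A^m/(A^m+B^m)$. Given the signs, the points are independent with densities $a_s/A$ or $b_s/B$. The output therefore has law (2), for any base measure.

The mean duration is $m^2$ if $\lambda(s)=0$. Otherwise Wald's identity shows that it equals $m\tanh(m\lambda/2)/\tanh(\lambda/2)$, which is at most $m^2$.

For the lower bounds we use the information argument of Wald (1947). Consider a simulation of $\phi$ with $\mathrm E_0\nu<\infty$. Let $X$ be the number of output points in $D$, and let $\psi(t)=\log\mathrm E_0e^{tX}$. The Kullback–Leibler divergence of the output law under $\mathrm P_0$ from that under $\mathrm P_t$ is $\psi(t)-t\psi'(0)$.

Each one-point draw has $\psi_i''\le1/4$, so its conditional divergence is at most $t^2/8$. Data processing and optional stopping, which applies because the increments of $\log\mathcal L(t)$ are bounded, give

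$$\psi(t)-t\psi'(0)\le\frac{t^2}8\,\mathrm E_0\nu.$$

Letting $t\to0$, we obtain $\mathrm E_0\nu\ge4\operatorname{Var}_0X$.

Under $\pi^{(m)}_{\rho^*}$, the variable $X$ is uniform on $\{0,m\}$, so $\mathrm E_0\nu\ge m^2$.

The last proposal has density $|p_0^{\otimes m}-p_1^{\otimes m}|/\sigma_m$, with normalizing constant $\sigma_m\le2$. The sign $S$ of $p_0^{\otimes m}-p_1^{\otimes m}$ satisfies $\mathrm E_0S=0$ and

$$\mathrm E_0(XS)=\frac{m(\theta_0-\theta_1)}{\sigma_m}\ge\frac{m\sigma}4.$$

Hence $\operatorname{Var}_0X\ge m^2\sigma^2/16$, and $\mathrm E_0\nu\ge m^2\sigma^2/4$. $\square$
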